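# Fair and Efficient Allocations in Every Time Window for Matroid Rank Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods over a sequence of rounds, where agents have matroid rank valuations within each round and values add up across rounds. We ask whether the guarantees known for a single round can hold over *every interval of consecutive rounds at once*. We show that they can, in two ways. First, when items and valuations change arbitrarily between rounds, a polynomial-time online algorithm allocates all items so that every interval is utilitarian optimal and envy-free up to one item (EF1). Second, when the same instance recurs in each round, one schedule is exactly leximin, and hence maximizes Nash welfare, over every interval. Each of its rounds can be computed in polynomial time. Its period is at most Landau's function of the number of agents, which is optimal in the worst case. With a random starting point, this schedule is truthful in expectation. In contrast, with three or more agents and changing instances, no deterministic online mechanism with the first guarantee is truthful.

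## 1 Introduction

Consider a city that hands out newly vacated public flats to several communities each month. A community values a set of flats by the number of its current applicants that it can house in them. An auditor may later examine one month, one fiscal year, or one mayor's term, and ask whether the flats of that period were divided fairly and efficiently. The city does not know which period will be chosen. Can it pass all of these audits?

For a single month, the answer is known. The valuations just described are *matroid rank functions*. Benabbou, Chakraborty, Igarashi and Zick [3] showed that such valuations admit a utilitarian optimal allocation that is *envy-free up to one item* (EF1), and that their leximin allocations are exactly those of maximum Nash welfare (MNW). Several months taken together again form a matroid rank instance, so the city can pass any one audit that it can plan for. The difficulty is that periods overlap, and the same decisions must serve all of them.

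Work on fair division over time usually asks for fairness in each round, or cumulatively from the first round. Neither implies fairness over other periods. Suppose that agent 1 first receives $k$ items that only she wants, and agent 2 then receives $k$ items that both want, one per round. Every round and every prefix is EF1 and utilitarian optimal. Yet agent 1 loses $k$ contested items in a row, and an audit of those rounds finds envy of $k$ items.

### 1.1 Our Contributions

We call an interval of consecutive rounds a *window*. Valuations are matroid rank functions within each round and are additive across rounds. Our results are as follows (see also Table 1).

- **(a)** For arbitrary sequences of instances, a polynomial-time online algorithm is complete, utilitarian optimal and EF1 in every window. Each single round is also leximin (Theorem 3.4).
- **(b)** If the same instance recurs in each round, there is a schedule that is leximin, MNW and envy-free up to any item (EFX$_0$) in every window. It may withhold items that add no value. Each round can be computed in polynomial time (Theorem 3.8).
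- **(c)** The schedule in (b) is periodic and exactly envy-free over each period. For $n$ agents, the period is at most Landau's function $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$, and this bound is tight for every $n$ (Corollary 3.11).
- **(d)** A random starting point makes the schedule in (b) truthful in expectation. For $n\ge3$ and changing instances, no deterministic truthful online mechanism is Pareto optimal and EF1 in every window (Section 4).

| Instances | Utilitarian optimal + EF1 | Utilitarian optimal + EFX$_0$ | Leximin / MNW |
|---|---|---|---|
| Changing | yes, online (Th. 3.4) | no (Ex. 3.7) | no (Ex. 3.7) |
| Recurring | yes (Th. 3.4) | yes (Th. 3.8) | yes (Th. 3.8) |

*Table 1. Properties that can be guaranteed in every window. The negative entries hold even when the future is known.*

Result (b) says that optimizing for one period costs nothing in any other. A planner who is told the audited window in advance, and may ignore all other rounds, cannot improve on our schedule in the leximin order or in Nash welfare.

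Both (a) and (b) need the two defining properties of matroid rank functions. If either submodularity or binary marginal gains is dropped, they fail for two agents and a recurring instance (Appendix A.3).

### 1.2 Related Work

#### 1.2.1 Matroid Rank Valuations

Independently of [3], Babaioff, Ezra and Feige [2] gave a truthful polynomial-time mechanism that selects a leximin allocation using a priority order. Goko et al. [12] showed that leximin allocations without redundant items become envy-free with subsidies of at most one unit per agent. They also showed that complete, utilitarian optimal EFX allocations exist. Our Lemmas 3.5 and 3.6 are close to these two results, in the form needed to add up envy across rounds. All of these papers concern a single allocation.

#### 1.2.2 Fair Division over Time

For binary additive valuations, the Balanced Like mechanism of Aleksandrov et al. [1] is EF1 on every prefix. It behaves exactly as in our two-agent example, so its envy over windows is unbounded. Prefix guarantees are also known for other restricted additive classes [5, 8] and for repeated two-sided matching with symmetric binary values [13].

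For general additive valuations, EF1 on every prefix can be unattainable [15], and for two agents it can conflict with Pareto optimality [8]. Cookson, Ebadian and Shah [6] combine per-round and prefix EF1 for two additive agents. Igarashi et al. [17] introduced repeated allocation of the same items, and Lim, Neoh and Teh [19] study egalitarian welfare in repeated matchings. We know of no earlier result that gives (a) or (b), even for binary additive valuations.

#### 1.2.3 Other related work

We use Fujishige's lexicographically optimal base [11]. Its relation to integral leximin vectors is known from Frank and Murota [10], and Lemmas 3.1–3.3 restate parts of this theory.

Mendoza-Cadena et al. [20] construct sequences of matroid bases that follow prescribed frequencies with error below one on every prefix. In our setting, this would make every prefix leximin. Over a general window it only bounds the error by two, which is not enough.

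To handle all windows, we connect the problem to a theorem of van den Heuvel and Thomassé [16] on placing the elements of a matroid around a circle. Their proof gives no polynomial bound on the running time, so we include a proof that does.

## 2 Model and definitions

The set of agents is $N=\{1,\dots,n\}$. An *instance* consists of a set $O$ of $m$ items and a valuation $v_i:2^O\to\mathbb Z_{\ge0}$ for each agent, given by a value oracle. Each $v_i$ is a *matroid rank function*: it is submodular, $v_i(\emptyset)=0$, and all marginal gains lie in $\{0,1\}$.

An *allocation* $A$ consists of disjoint bundles $A_1,\dots,A_n$, and $A_0$ denotes the set of withheld items. It is *complete* if $A_0=\emptyset$, and *clean* if $v_i(A_i)=|A_i|$ for all $i$. Its *valuation vector* is $(v_i(A_i))_{i\in N}$. For a vector $u$ we write $u(S)=\sum_{i\in S}u_i$, and $\chi_S$ is the incidence vector of $S$.

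### 2.1 Fairness and Efficiency Criteria

Agent $i$ *envies* $j$ if $v_i(A_j)>v_i(A_i)$. An allocation is *envy-free* if there is no envy. It is *EF1* if, whenever $i$ envies $j$, removing some item from $A_j$ eliminates the envy. It is *EFX$_0$* if removing any item from $A_j$ does so.

An allocation is *utilitarian optimal* if it maximizes the sum of values. It is *Pareto optimal* (PO) if no agent's value can be raised without lowering another's. It is *leximin* if its valuation vector, sorted in non-decreasing order, is lexicographically largest. It is *MNW* if it maximizes the number of positive values and then their product.

For matroid rank valuations, PO is equivalent to utilitarian optimality, and leximin is equivalent to MNW [3].

### 2.2 Schedules and Windows

In each round $t=1,2,\dots$ there is an instance with items $O^t$ and valuations $v_i^t$. The sets $O^t$ are disjoint. A *schedule* specifies an allocation $A^t$ for each round. A *window* is a finite interval $W$ of rounds. It defines an instance on $\bigcup_{t\in W}O^t$, and an allocation for that instance, by
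$$v_i^W(X)=\sum_{t\in W}v_i^t(X\cap O^t),\qquad A_i^W=\bigcup_{t\in W}A_i^t .$$
Each $v_i^W$ is the rank function of a direct sum of matroids.

A schedule has a property *in every window* if, for each $W$, the allocation $A^W$ has that property in the instance of $W$. In particular, $A^W$ is compared with all allocations of the items of $W$, whether or not they are fair in individual rounds.

An algorithm is *online* if $A^t$ depends only on the first $t$ instances. The instance is *recurring* if all rounds are copies of one instance.

## 3 Matroid rank valuations over time

Both of our algorithms rest on one description of leximin allocations. Each agent has a fractional share, and she receives either its floor or its ceiling. The task over time is to decide whose share is rounded up in which round.

Fix one instance. By the matroid union theorem [21, Chapter 42], the largest total value that a set $S$ of agents can obtain is
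$$f(S)=\min_{X\subseteq O}\Big(|O\setminus X|+\sum_{i\in S}v_i(X)\Big).\tag{1}$$
Both $f(S)$ and a minimizer $X$ can be computed in polynomial time. Call $u\in\mathbb Z_{\ge0}^N$ *feasible* if $u(S)\le f(S)$ for all $S\subseteq N$. Every valuation vector is feasible. The proofs of the next two lemmas are in Appendix A.

**Lemma 3.1.** *The function $f$ is monotone and submodular. Moreover:*

1. *Given a feasible $u$, a clean allocation with valuation vector $u$ exists and can be found in polynomial time.*
2. *Let $A$ be a clean allocation with valuation vector $u$. If $u(S)=f(S)$ and $X$ is a minimizer in (1), then $O\setminus X\subseteq\bigcup_{i\in S}A_i$ and $|A_i\cap X|=v_i(X)$ for all $i\in S$.*

Following [11], we partition the agents into *classes* $N_1,N_2,\dots$. Let $S_0=\emptyset$. While $S_{k-1}\ne N$, define
$$f_k(U)=f(S_{k-1}\cup U)-f(S_{k-1}),\qquad \lambda_k=\min_{\emptyset\ne U\subseteq N\setminus S_{k-1}}\frac{f_k(U)}{|U|}.$$
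By submodularity, the minimizers are closed under union. Let $N_k$ be the largest one, and let $S_k=S_{k-1}\cup N_k$. The *share* of agent $i\in N_k$ is $x_i=\lambda_k$. Since $\lambda_k$ has numerator at most $m$ and denominator at most $n$, classes and shares can be found in polynomial time by submodular function minimization.

The maximality of $N_k$ gives $\lambda_k<\lambda_{k+1}$. Submodularity gives, for every $S\subseteq N$,
$$f(S)=\sum_k\big(f(S\cap S_k)-f(S\cap S_{k-1})\big)\ \ge\ \sum_k f_k(S\cap N_k)\ \ge\ x(S).\tag{2}$$
Equality holds when $S$ is one of the sets $S_k$. This includes all sets of the form $\{i:x_i<c\}$ or $\{i:x_i\le c\}$.

A *rounding* of $x$ is an integer vector $u$ with $\lfloor x\rfloor\le u\le\lceil x\rceil$ and $u(N_k)=x(N_k)$ for all $k$. Let $\alpha_k=\lambda_k-\lfloor\lambda_k\rfloor$.

**Lemma 3.2.** *Each class $N_k$ carries a matroid $Q_k$, with a polynomial-time computable rank function $\rho_k$, such that:*

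1. *$\rho_k(U)\ge\alpha_k|U|$ for all $U\subseteq N_k$, with equality for $U=N_k$.*
2. *If $B\cap N_k$ is a basis of $Q_k$ for each $k$, then $\lfloor x\rfloor+\chi_B$ is a feasible rounding of $x$.*

**Lemma 3.3.** *Let $A$ be an allocation with valuation vector $u$.*

1. *If $u$ is a rounding of $x$, then $A$ is leximin.*
2. *If $A$ is leximin, then $\lfloor x\rfloor\le u\le\lceil x\rceil$. Moreover, $u(S)=f(S)$ for $S=\{i:x_i<c\}$ and every integer $c\geq 0$.*

*Proof.* Let $c\ge0$ be an integer, and let $S$ be either $\{i:x_i<c\}$ or $\{i:x_i\le c\}$. Then
$$\sum_i\min(u_i,c)\ \le\ u(S)+c|N\setminus S|\ \le\ f(S)+c|N\setminus S|\ =\ \sum_i\min(x_i,c).\tag{3}$$
The left-hand sides for $c$ and $c-1$ differ by the number of agents with $u_i\ge c$. Hence leximin allocations are those that lexicographically maximize the sequence of left-hand sides for $c=1,2,\dots$. A rounding attains equality in (3) for all $c$, which proves part 1.

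By Lemmas 3.1 and 3.2, some allocation realizes a rounding. So every leximin allocation attains equality throughout (3). This gives $u(S)=f(S)$, together with $u_i\le c$ on $S$ and $u_i\ge c$ outside $S$. Now take $c=\lfloor x_i\rfloor$ with the first choice of $S$, and $c=\lceil x_i\rceil$ with the second. ∎

In a leximin allocation, we say that agent $i$ has a *bonus* if $v_i(A_i)>x_i$. Her value is $\lfloor x_i\rfloor+1$ if she has a bonus, and $\lfloor x_i\rfloor$ otherwise.

### 3.1 Finding a Utilitarian Optimal and EF1 Schedule Online

We first let the instance change arbitrarily from round to round.

**Theorem 3.4.** *For any sequence of matroid rank instances, Algorithm 1 produces a schedule that is complete, utilitarian optimal and EF1 in every window, and leximin in each round. The algorithm is online, and its running time in a round is polynomial in $n$ and the number of items of that round.*

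The proof uses two lemmas. The first shows that a bonus is the only possible cause of envy. It also shows that a bonus gives its holder a strict advantage over every agent without one, even an agent whose bundle is much larger.

**Lemma 3.5.** *Let $A$ be a clean leximin allocation.*

1. *If $i$ envies $j$, then $v_i(A_j)=|A_j|=|A_i|+1$, agent $j$ has a bonus, and agent $i$ does not. Some item of $A_j$ has marginal gain 1 for $i$. Transferring it yields a clean leximin allocation in which the bonus has passed from $j$ to $i$.*
2. *If $i$ has a bonus and $j$ does not, then $v_i(A_j)\le v_i(A_i)-1$.*

*Proof.* Let $u$ be the valuation vector of $A$.

For part 1, the item exists by matroid augmentation; this is the transferability property of [3]. The transfer keeps the allocation clean, raises $u_i$ by one and lowers $u_j$ by one. We have $u_j=|A_j|\ge v_i(A_j)\ge u_i+1$. If $u_j\ge u_i+2$, the transfer would be a leximin improvement. Hence $u_j=u_i+1$, and the transfer swaps the two values, so the new allocation is leximin. Applying Lemma 3.3(2) to both allocations gives the statements about bonuses.

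For part 2, let $c=u_i>x_i$, and suppose that $v_i(A_j)\ge c$. Since $j$ has no bonus, $x_j\ge u_j=|A_j|\ge c$. Thus $S=\{h:x_h<c\}$ contains $i$ but not $j$.

Let $X$ be a minimizer in (1) for $S$. Lemmas 3.3(2) and 3.1(2) give $A_j\subseteq X$, so $v_i(X)\ge c$. Using the same $X$ in (1) for $S\setminus\{i\}$ gives $f(S\setminus\{i\})\le f(S)-v_i(X)$. By (2),
$$x_i=x(S)-x(S\setminus\{i\})\ \ge\ f(S)-f(S\setminus\{i\})\ \ge\ v_i(X)\ \ge\ c,$$
a contradiction. ∎

The second lemma finds an agent who can take all withheld items without disturbing these comparisons.

**Lemma 3.6.** *Given a clean leximin allocation $A$, one can find in polynomial time an agent $z$ such that $v_i(A_z\cup A_0)\le v_i(A_i)$ for all $i$. The inequality is strict whenever $i$ has a bonus and $z$ does not.*

*Proof.* Let $X$ be a minimizer in (1) for $N$, and let $d_i=|A_i\setminus X|$. Since $A$ is utilitarian optimal, Lemma 3.1(2) gives $A_0\subseteq X$ and $v_i(A_i)=v_i(X)+d_i$. Choose $z$ with the smallest $d_z$, breaking ties in favor of an agent with a bonus. Then
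$$v_i(A_z\cup A_0)\le v_i(X)+d_z=v_i(A_i)-(d_i-d_z).$$
We have $d_i\ge d_z$, with strict inequality if $i$ has a bonus and $z$ does not. ∎

Algorithm 1 uses the envy-induced transfers of [3], directed by a queue of the agents. The queue is all that it remembers about the past. It is updated by the familiar least-recently-served rule, where only a bonus counts as service.

> **Algorithm 1: Envy-induced transfers with a queue**
>
> Start with the agents in an arbitrary queue. In each round:
>
> 1. Compute the shares and a clean leximin allocation $A$ of the current instance.
> 2. While some agent $i$ envies an agent $j$ who is behind her in the queue, transfer to $i$ an item of $A_j$ with marginal gain 1 for $i$.
> 3. Give $A_0$ to the agent $z$ of Lemma 3.6, and output the allocation.
> 4. Move all agents with a bonus to the back of the queue, keeping their relative order.

*Proof of Theorem 3.4.*

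*Correctness.* By Lemma 3.5(1), step 2 keeps $A$ clean and leximin. Step 3 changes no agent's value for her own bundle. So each round is complete and leximin, hence utilitarian optimal. Since values add across rounds, every window is complete and utilitarian optimal.

Fix agents $i\ne j$. Let $\sigma_t=1$ if $i$ is ahead of $j$ at the end of round $t$, and let $\sigma_t=0$ otherwise. Here $\sigma_0$ refers to the initial queue. We claim that
$$e_t:=v_i^t(A_j^t)-v_i^t(A_i^t)\ \le\ \sigma_t-\sigma_{t-1}.\tag{4}$$

- Suppose $e_t>0$. Then $j\ne z$ by Lemma 3.6, so $i$ already envied $j$ when step 2 stopped. Hence $j$ was ahead of $i$, and $\sigma_{t-1}=0$. By Lemma 3.5(1), $e_t=1$, agent $j$ has a bonus, and $i$ does not. Thus $\sigma_t=1$.
- Suppose $e_t\le0$. Then (4) can fail only if $\sigma_{t-1}=1$ and $\sigma_t=0$. In that case $i$ has a bonus and $j$ does not. So $e_t\le-1$, by Lemma 3.5(2) if $j\ne z$ and by Lemma 3.6 if $j=z$.

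Summing (4) over a window $W$ gives $v_i^W(A_j^W)-v_i^W(A_i^W)\le1$. If equality holds, then $e_t=1$ for some $t\in W$. In that round $j\neq z$, and $v_i^t(A_j^t)=|A_j^t|\ge1$ by Lemma 3.5(1). Removing any item of $A_j^t$ therefore lowers $v_i^W(A_j^W)$ by one and eliminates the envy.

*Complexity.* Steps 1 and 3 take polynomial time by Lemmas 3.1–3.3 and 3.6. Each transfer moves a bonus towards the front of the queue, so step 2 makes at most $n^2$ transfers. ∎

**Remark 1 (Changing populations and discounting).** If only some agents take part in a round, run it on those present and treat the others as having no bonus. Inequality (4) holds whenever $i$ and $j$ are both present. Any two agents are thus EF1 towards each other over every window in which both take part throughout.

Similarly, agents may discount the past. For any $\delta\in(0,1]$ and any round $T$, we have $\sum_{t\le T}\delta^{T-t}e_t\le1$, because the left-hand side is a convex combination of sums over windows. ◆

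The next example shows that Theorem 3.4 cannot be strengthened to EFX$_0$ or leximin, even offline.

**Example 3.7.** There are two agents and three rounds, with one item each. The items are approved by $\{1\}$, $\{1,2\}$ and $\{2\}$, in this order. Pareto optimality gives each item to an agent who approves it. By symmetry, let agent 1 receive the second item. The first two rounds then have valuation vector $(2,0)$, although $(1,1)$ is feasible. In this window, agent 2 envies agent 1 even after the first item is removed. ■

### 3.2 MNW and Leximin Schedules

The obstacle in Example 3.7 disappears when the instance recurs. Give each agent an account, credit it with her share $x_i$ in every round, and let her withdraw the integer part in items. We show that suitable opening balances $\theta_i$ make all withdrawals feasible.

**Theorem 3.8.** *For a recurring matroid rank instance with shares $x$, one can compute in polynomial time numbers $\theta_i\in[0,1)$ such that the vector $u^t$ given by*
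$$u_i^t=\lfloor tx_i+\theta_i\rfloor-\lfloor (t-1)x_i+\theta_i\rfloor\tag{5}$$
*is feasible for every $t$. Any schedule of clean allocations with these valuation vectors is leximin, MNW, utilitarian optimal and EFX$_0$ in every window. Such an allocation for round $t$ can be computed in time polynomial in $n$, $m$ and $\log t$.*

Such a schedule cannot be built by choosing an arbitrary leximin allocation and compensating later.

**Example 3.9.** There are two items and four agents with binary additive valuations. Agents 1 and 2 approve only $o_1$, while agents 3 and 4 approve both $o_1$ and $o_2$. All shares are $1/2$, so two rounds have leximin vector $(1,1,1,1)$.

Giving one item each to agents 3 and 4 is leximin for one round, and Algorithm 1 does so if they head the queue. But agents 1 and 2 cannot both be served in the next round. ■

We plan the bonuses using the following lemma. Its existence statement is a case of [16, Theorem 2.1], and the push operation below comes from that paper. To bound the running time, we record positions as integers rather than residues and always push an element of smallest position. This is in the spirit of push–relabel algorithms [9, 14].

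**Lemma 3.10.** *Let $0<p<q$ be integers. Consider a matroid on $E$ whose rank function satisfies $p|U|\le q\rho(U)$ for all $U\subseteq E$. Given a rank oracle, one can find in time polynomial in $|E|$ and $q$ a map $\phi:E\to\mathbb Z_{\ge0}$ such that*
$$E(y)=\{e\in E:(y-\phi(e))\bmod q<p\}$$
*is independent for every integer $y$.*

*Proof.* Call $\phi(e)$ the *position* of $e$, and let $J(e)=\{\phi(e),\dots,\phi(e)+p-1\}$. Then $e\in E(y)$ if and only if $J(e)$ contains an integer congruent to $y$ modulo $q$. Write $\operatorname{cl}$ for the closure operator of the matroid.

Call $e$ *pushable* if it lies in a circuit contained in $E(\phi(e))$. Start with all positions equal to 0. While a pushable element exists, choose one of smallest position and increase its position by one.

Let $H(y)=\{e:\max J(e)\ge y\}$. We show that the following invariant is maintained:
$$H(y)\subseteq\operatorname{cl}\big(H(y)\cap E(y)\big)\quad\text{for all }y\ge0.\tag{6}$$
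It holds initially, since $H(y)=E(y)=E$ for $0\le y<p$ and $H(y)=\emptyset$ for $y\ge p$.

*Claim.* Assume (6), and let $C\subseteq E(y)$ be a circuit. For $c\in C$, let $y_c$ be the unique integer in $J(c)$ congruent to $y$. Then some pushable element has position at most $y^*=\min_{c\in C}y_c$.

To prove the claim, let $C^*=\{c\in C:y_c=y^*\}$. Choose $b\in C^*$ of largest position, and put $w=\phi(b)\le y^*$. Every $c\in C^*$ has $w\in J(c)$, so $C^*\subseteq E(w)$.

Every $c\in C\setminus C^*$ has $y_c\ge y^*+q\ge w+q$, so it lies in $H(w+q)$. Since $E(w+q)=E(w)$, invariant (6) shows that $c$ is spanned by $H(w+q)\cap E(w)$. This set does not contain $b$, because $p<q$. Hence $E(w)\setminus\{b\}$ spans $C\setminus\{b\}$, and therefore spans $b$. So $b$ is pushable, which proves the claim.

*Correctness.* Suppose that $e$ is pushed from position $y_0$, and let $C\subseteq E(y_0)$ be a circuit containing $e$. No pushable element has a smaller position, so the claim gives $y^*\ge y_0$. Thus
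$$C\subseteq H(y_0).\tag{7}$$
The push removes $y_0$ from $J(e)$ and adds $y_0+p$. The only set $H(y)$ that changes is $H(y_0+p)$. It gains $e$, which also enters $E(y_0+p)$, so (6) still holds there.

The only sets $E(y)$ that shrink are those with $y\equiv y_0\pmod q$, and they lose only $e$. If $y>y_0$, then $y>y_0+p$, so $e\notin H(y)$ and (6) is unaffected. If $y\le y_0$, then by (7) the set $C\setminus\{e\}$ remains in $H(y)\cap E(y)$ and spans $e$. So (6) is preserved.

By the claim, every $E(y)$ is independent when the procedure stops.

*Complexity.* Suppose that an element is about to be pushed from a position $y_0\ge q|E|$, with $C$ as above. The chain
$$H(0)\supseteq H(q)\supseteq\dots\supseteq H(q|E|)$$
has $|E|+1$ members, all containing $C$ by (7). So two consecutive members equal the same set $U$. Then $H(y)=U$ for $q$ consecutive values of $y$.

By (6), $U\cap E(y)$ spans $U$ for every residue $y$. For $y\equiv y_0$, it also contains the circuit $C$. Each element lies in $E(y)$ for exactly $p$ residues, so
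$$p|U|=\sum_{y=0}^{q-1}|U\cap E(y)|>q\rho(U),$$
a contradiction. Hence there are at most $q|E|^2$ pushes. ∎

To obtain the schedule, we walk around the circle in steps of length $p$. This spreads each agent's bonuses evenly over time.

*Proof of Theorem 3.8.* Consider a class $N_k$. If $\alpha_k=0$, set $\theta_i=0$ on $N_k$. Then $u_i^t=x_i$, and the empty set is a basis of $Q_k$.

Otherwise, write $\alpha_k=p/q$ in lowest terms. Since $\alpha_k|N_k|$ is an integer, $q$ divides $|N_k|$. By Lemma 3.2(1), we may apply Lemma 3.10 to $Q_k$. The independent sets $E(0),\dots,E(q-1)$ have total size $p|N_k|=q\rho_k(N_k)$, so all of them are bases.

For $i\in N_k$, let $\theta_i$ be the fractional part of $-\phi(i)/q$. Then (5) becomes
$$u_i^t=\lfloor x_i\rfloor+\Big\lfloor\frac{tp-\phi(i)}{q}\Big\rfloor-\Big\lfloor\frac{tp-\phi(i)-p}{q}\Big\rfloor .$$
The difference of the last two terms is 1 if $i\in E(tp)$, and 0 otherwise. By Lemma 3.2(2), each $u^t$ is a feasible rounding of $x$. Lemma 3.1(1) provides the allocations, and the running time is polynomial because $q\le n$.

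Now let $W$ be a window of $T$ rounds. In the instance of $W$, a set $S$ of agents can obtain a total value of exactly $Tf(S)$. This instance therefore has the same classes, and its shares are $Tx$.

The sum of (5) over $W$ telescopes to $\lfloor a+Tx_i\rfloor-\lfloor a\rfloor$ for some real $a$. This equals $\lfloor Tx_i\rfloor$ or $\lceil Tx_i\rceil$. Moreover, class $N_k$ receives a total of $Tx(N_k)$. So the valuation vector of $A^W$ is a rounding of $Tx$, and $A^W$ is leximin by Lemma 3.3(1). It is then MNW and utilitarian optimal [3].

Finally, $A^W$ is clean. If $i$ envies $j$ in $W$, Lemma 3.5(1) gives $|A_j^W|=v_i^W(A_i^W)+1$. Hence $A^W$ is EFX$_0$. ∎

*Landau's function* $g(n)$ is the largest least common multiple of positive integers with sum at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [18].

**Corollary 3.11.** *The schedule of Theorem 3.8 can be taken to have period $L\le g(n)$, where $L$ is the least common denominator of the shares. It is envy-free in every window whose length is divisible by $L$.*

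*Conversely, for each $n$ there is a recurring binary additive instance in which any periodic schedule that is PO and EF1 in every window has period divisible by $g(n)$.*

*Proof.* The vectors (5) have period $L$. The denominator of $\lambda_k$ is at most $|N_k|$, so $L\le g(n)$. If $L$ divides $T$, then $Tx$ is integral. No agent then has a bonus in the instance of the window, and Lemma 3.5(1) rules out envy.

For the converse, split the agents into groups whose sizes have least common multiple $g(n)$. Each group has one item, approved by exactly its members. Pareto optimality gives this item to a member in every round. All members of a group must receive it equally often in one period, since otherwise EF1 fails over two periods. So each group size divides the period. ∎

## 4 Truthful mechanisms

For a single round, truthfulness is compatible with leximin optimality [2]. We now ask whether it is compatible with guarantees for every window. Agents report matroid rank functions, and fairness and efficiency refer to the reports.

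For a recurring instance, let each agent report her valuation once. Compute the periodic schedule of Corollary 3.11, and start it at a uniformly random point of its period. Every outcome is leximin in every window. The following proof adapts the usual argument for egalitarian rules [2, 4].

**Proposition 4.1.** *Under this mechanism, no agent can increase her expected value for any fixed window by misreporting.*

*Proof.* Fix the other agents' reports. Let $f,x$ correspond to agent $i$'s true valuation, and $f',x'$ to a misreport. Then $f$ and $f'$ agree on sets that exclude $i$.

Truthful reporting gives $i$ an expected value of $x_i$ in each round. Let $\mu$ be her expected true value per round under the misreport. Her bundle then has expected size $x_i'$, so $\mu\le x_i'$. Suppose that $\mu>x_i$.

Let $S=\{j:x_j\le x_i\}$. Averaging over a period gives
$$\mu+x'(S\setminus\{i\})\le f(S)=x(S).$$
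So some agent $j$ has $x_j'<x_j\le x_i$. Among agents $h$ with $x_h\ne x_h'$, choose one minimizing $c=\min(x_h,x_h')$. Then $c<x_i<x_i'$.

Suppose that $c=x_h'$. The set $R=\{j:x_j'\le c\}$ excludes $i$, so $x'(R)=f'(R)=f(R)\ge x(R)$. But the choice of $c$ gives $x_j\ge x_j'$ on $R$, with strict inequality at $h$. This is a contradiction. The case $c=x_h$ is symmetric. ∎

When reports change from round to round, fairness in every window gives agents a way to manipulate.

**Theorem 4.2.** *For $n\ge3$, every deterministic online mechanism that is PO and EF1 in every window allows some agent to increase her total value by misreporting. This holds with eight rounds and one item per round.*

*Proof.* We use three agents; any others approve nothing. Each item below is approved by someone, so it must go to an agent who approves it.

Say that $i$ has a *claim* on $j$ if $j$ has received an item that $i$ approved, and $i$ has received nothing since. If $i$ also approves the current item, it cannot go to $j$. Otherwise, there would be a window in which $i$ receives nothing and $j$ receives two items that $i$ approves.

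All three agents approve the first two items, so their recipients differ. Name these recipients 2 and 3, in that order. Since the mechanism is online, they do not depend on later reports. Agent 1 now has claims on 2 and 3, and agent 2 has a claim on 3.

The table shows three continuations. Each cell lists the agents who approve the item, followed by the only recipient that the claims allow.

| Round | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $P$ | 123 → 1 | 13 → 3 | 123 → 2 | 13 → 1 | 123 → 3 | 12 → not forced |
| $P_1$ | 23 → 2 | 13 → 1 | 123 → 3 | 13 → 1 | 123 → 2 | 12 → 1 |
| $P_2$ | 123 → 1 | 13 → 3 | 123 → 2 | 123 → 1 | 123 → 3 | 12 → 2 |

Let $P$ be the true profile. Each $P_i$ differs from $P$ only in agent $i$'s report. If the last item goes to agent 2 under $P$, then agent 1 raises her true total value from 2 to 3 by moving to $P_1$. If it goes to agent 1, then agent 2 raises hers from 2 to 3 by moving to $P_2$. ∎

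## 5 Discussion

We showed that for matroid rank valuations that add across rounds, a planner need not know over which period she will be judged. She can be EF1 and utilitarian optimal over all periods without knowing the future. If the instance recurs, she can be leximin over all periods. We close with three directions.

**More general valuation functions.** Appendix A.3 shows that Pareto optimality and EF1 in every window can conflict outside the matroid rank class. Suppose that we require only completeness in place of Pareto optimality. Is EF1 in every window then attainable for all valuations with binary marginal gains?

**Unequal entitlements.** Theorem 3.8 uses the fact that agents in the same class have the same share, so one step length serves them all. Unequal entitlements destroy this property. It would be interesting to find the best guarantee that can then hold in every window.

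**Incentives.** Theorem 4.2 concerns deterministic online mechanisms. We do not know whether randomization, or knowledge of the whole sequence, restores truthfulness for changing instances.

## References

[1] M. Aleksandrov, H. Aziz, S. Gaspers, T. Walsh. Online fair division: Analysing a food bank problem. IJCAI, 2015.

[2] M. Babaioff, T. Ezra, U. Feige. Fair and truthful mechanisms for dichotomous valuations. AAAI, 2021.

[3] N. Benabbou, M. Chakraborty, A. Igarashi, Y. Zick. Finding fair and efficient allocations for matroid rank valuations. *ACM Trans. Econ. Comput.*, 2021. arXiv:2003.07060.

[4] A. Bogomolnaia, H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 2004.

[5] K.-W. Choi, M. Li, N. Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033.

[6] B. Cookson, S. Ebadian, N. Shah. Temporal fair division. arXiv:2410.23416.

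[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[8] E. Elkind, A. Lam, M. Latifian, T. Y. Neoh, N. Teh. Temporal fair division of indivisible items. AAMAS, 2025.

[9] A. Frank, Z. Miklós. Simple push-relabel algorithms for matroids and submodular flows. *Japan J. Indust. Appl. Math.*, 2012.

[10] A. Frank, K. Murota. Discrete decreasing minimization, Parts I and II. arXiv preprints, 2018.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.

[12] H. Goko, A. Igarashi, Y. Kawase, K. Makino, H. Sumita, A. Tamura, Y. Yokoi, M. Yokoo. Fair and truthful mechanism with limited subsidy. arXiv:2105.01801.

[13] S. Gollapudi, K. Kollias, B. Plaut. Almost envy-free repeated matching in two-sided markets. WINE, 2020.

[14] A. V. Goldberg, R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 1988.

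[15] J. He, A. D. Procaccia, A. Psomas, D. Zeng. Achieving a fairer future by changing the past. IJCAI, 2019.

[16] J. van den Heuvel, S. Thomassé. Cyclic orderings and cyclic arboricity of matroids. *J. Combin. Theory Ser. B*, 2012.

[17] A. Igarashi, M. Lackner, O. Nardi, A. Novaro. Repeated fair allocation of indivisible items. AAAI, 2024.

[18] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.*, 1903.

[19] E. Lim, T. Y. Neoh, N. Teh. Fairness in repeated matching: A maximin perspective. arXiv:2510.04624.

[20] M. Mendoza-Cadena, A. Merino, M. A. Nielsen, K. Schewior. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. arXiv:2602.11826.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

## A Omitted proofs and examples

### A.1 Proof of Lemma 3.1

Monotonicity is immediate from (1). Let $X$ and $X'$ be minimizers for $S$ and $S'$. Use $X\cap X'$ in (1) for $S\cup S'$, and use $X\cup X'$ for $S\cap S'$. The cardinality terms have the same sum as before. The contribution of an agent in both sets does not increase, by submodularity. The contribution of an agent in exactly one set does not increase, by monotonicity. Hence $f$ is submodular.

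For part 1, apply (1) to the truncated matroid rank functions $\min(v_i,u_i)$. Their optimal total value is
$$\min_X\Big(|O\setminus X|+\sum_i\min(v_i(X),u_i)\Big)=\min_S\big(f(S)+u(N\setminus S)\big)=u(N).$$
The matroid union algorithm therefore returns disjoint independent sets of sizes exactly $u_i$.

For part 2, we have
$$u(S)=\sum_{i\in S}|A_i\setminus X|+\sum_{i\in S}|A_i\cap X|\ \le\ |O\setminus X|+\sum_{i\in S}v_i(X)=f(S).$$
Equality forces both conclusions. ∎

### A.2 Proof of Lemma 3.2

For $Y\subseteq N_k$, let $\tilde f(Y)=f_k(Y)-\lfloor\lambda_k\rfloor|Y|$. This function is integer-valued and submodular, and $\tilde f(\emptyset)=0$. It satisfies $\tilde f(Y)\ge\alpha_k|Y|\ge0$ and $\tilde f(N_k)=\alpha_k|N_k|$. Following Edmonds [7], define
$$\rho_k(U)=\min_{Y\subseteq N_k}\big(\tilde f(Y)+|U\setminus Y|\big).$$
Then $\rho_k(\emptyset)=0$, and all marginal gains of $\rho_k$ lie in $\{0,1\}$. The minimized expression is jointly submodular in $(U,Y)$, so $\rho_k$ is submodular. It is thus the rank function of a matroid $Q_k$, and it can be evaluated by submodular function minimization.

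Each term of the minimum is at least $\alpha_k|Y|+|U\setminus Y|\ge\alpha_k|U|$. Taking $U=Y=N_k$ gives equality. This proves part 1.

A basis of $Q_k$ has $\alpha_k|N_k|$ elements, so $u=\lfloor x\rfloor+\chi_B$ is a rounding. Independence of $B\cap N_k$ gives $|B\cap Y|\le\tilde f(Y)$, that is, $u(Y)\le f_k(Y)$, for all $Y\subseteq N_k$. By the first inequality in (2), $u$ is feasible. ∎

### A.3 Examples outside the matroid rank class

Each example is a recurring instance with two agents in which no schedule is PO and EF1 in every window.

**Example A.1 (Binary marginal gains without submodularity).** Both agents have the valuation
$$v(X)=\max\big(|X\cap\{o_1,o_2,o_3,o_4\}|,\ |X\cap\{o_5\}|\big).$$
The Pareto optimal vectors of one round are $(4,1)$, $(2,2)$ and $(1,4)$. Only $(2,2)$ is realized by an EF1 allocation. Two such rounds give $(4,4)$, which is dominated by $(4,1)+(1,4)=(5,5)$. ■

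**Example A.2 (Additive valuations).** This example is in the spirit of those in [17]. The items $(a,b)$ have values $(1,2)$ for agent 1 and $(1,3)$ for agent 2. In a round that is PO and EF1, each agent receives one item.

Suppose that agent 1 receives $b$ twice in a window. Then agent 2 holds two copies of $a$, and trading them for one copy of $b$ is a Pareto improvement. So agent 1 receives $b$ at most once in five rounds. Over these rounds, she values her own bundle at no more than 6, and the other bundle at no less than 9. Removing one item leaves a value of at least 7, so EF1 fails. ■
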